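# The value function of an integer program with setups

Claude

*Autonomous unpublished manuscript*

We study integer programs with setups, in which a block of unbounded variables may be nonzero only if an associated setup variable is positive. The data are integer, the $m$ right-hand sides vary, and the optimal value is assumed never to be $-\infty$. For programs without setup conditions, Blair and Jeroslow identified the value functions with the Gomory functions. We extend their theorem by adding one operation, the clipping $\min\{1,\max\{0,\cdot\}\}$.

We prove: (1) a function $\mathbb Z^m\to\mathbb Q$ is a clipped Gomory function if and only if it is subadditive, vanishes at the origin and is definable in Presburger arithmetic, and up to scaling these are the value functions of the everywhere feasible programs with setups; (2) a value function agrees on its domain with a clipped Gomory function if and only if its gap to the linear relaxation is bounded, and otherwise it has no finite subadditive extension at all; (3) the feasible right-hand sides are always those at which some clipped Gomory function is nonpositive. Clippings need be nested only $m$ deep in (1) and (2), and $m-1$ deep in (3). Both bounds are attained for every $m$.

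*Key words:* Integer Programming, Value Functions, Fixed Charges, Subadditive Duals, Presburger Arithmetic.

## 1. Introduction

An *integer program with setups* has the form

$$
\begin{aligned}
\min\quad &\sum_{i=1}^s (d_iy_i+c^ix^i),\\
\text{subject to}\quad &\sum_{i=1}^s (u_iy_i+A_ix^i)=v,\\
&y_i=0\ \Rightarrow\ x^i=0\qquad (i=1,\dots,s),\\
&x,y\ge 0 \text{ and integer}.
\end{aligned}\tag{1.1}
$$

Here $y_i$ is a scalar and $x^i$ is a block of variables, possibly empty. Let $G(v)$ be the optimal value for $v\in\mathbb Z^m$, with $G(v)=+\infty$ when $v$ is infeasible. Our standing assumption is that

$$
\text{all data are integer, and } G(v)>-\infty \text{ for every } v. \tag{1.2}
$$

When all blocks are empty, (1.1) is an ordinary integer program. For that case Blair and Jeroslow (1982) proved that both the optimal value and feasibility are described by *Gomory functions*. These are built from rational linear functions by sums, positive multiples, maxima and ceilings. Conversely, every Gomory function is, on $\mathbb Z^m$, a scaled value function. Each of the four operations preserves subadditivity, so the formula for $G$ is also an optimal dual solution.

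The theorem fails for a single fixed charge. The function equal to $0$ for $v\le0$ and to $1$ for $v\ge 1$ is the value function of a one-row program (1.1), but every Gomory function below it is nonpositive on $\mathbb Z$ (Example 7.1). On the integers this function equals

$$
\tau(a)=\min\{1,\max\{0,a\}\}. \tag{1.3}
$$

We show that $\tau$ is the only operation that has to be added. With it, the closed forms become exactly the subadditive functions $\mathbb Z^m\to\mathbb Q$ that vanish at $0$ and can be defined from addition and order by a first-order formula (Corollary 5.6). Feasibility in (1.1) is always described by such a closed form (Theorem 5.1). The optimal value is described by one precisely when its gap to the linear relaxation is bounded (Theorem 5.2). This covers all everywhere feasible programs, and all integer programs with fixed charges or separable concave piecewise linear costs. When the gap is unbounded, no finite subadditive function of any kind agrees with $G$ on its domain.

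We also determine how deeply $\tau$ must be nested. Let $\rho\le m$ be the rank of $A=[A_1\ \cdots\ A_s]$. Depth $\rho$ suffices for the value and depth $\min\{\rho,m-1\}$ for feasibility, whatever the number of setups and the size of the data. These bounds cannot be lowered (Theorem 7.4). For empty blocks we have $\rho=0$, and the statements reduce to those of Blair and Jeroslow, whose theorem is used in our proof.

Earlier extensions of that theorem go in other directions. Cook, Gerards, Schrijver and Tardos (1986) bounded the nesting of ceilings. Blair and Jeroslow (1984) and Blair (1995) treated rational mixed-integer programs, and Basu, Martin, Ryan and Wang (2019) described the sets representable by such programs through affine Chvátal inequalities. A fixed charge on an unbounded variable has no such representation (Meyer, 1975; Jeroslow and Lowe, 1984). Eisenbrand and Rothvoss (2025) and Ligthart (2026) showed that value functions for linear and separable convex objectives are convex on the cosets of a sublattice. The function (1.3) lacks this property too.

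Larger classes have been described by formulas that give up subadditivity. Basu, Ryan and Sankaranarayanan (2021) studied finite unions of mixed-integer representable sets. Ibarra and Leininger (1981) and Finkel and Leroux (2026) gave normal forms for arbitrary Presburger functions. Similarly, enumerating the open setups writes $G$ as a minimum of $2^s$ shifted ordinary value functions. Minima and shifts do not preserve subadditivity, so a formula of that kind need not be a value function or generate valid inequalities. Our results show how to eliminate them.

Two ingredients of our construction are familiar. Clipping corresponds to the saturation rule of pseudo-Boolean solving (see Gocht, Nordström and Yehudayoff, 2019). The inequalities (5.1c) resemble the optimality cuts of Laporte and Louveaux (1993) and the combinatorial Benders cuts of Codato and Fischetti (2006). The main new step is Lemma 4.2, which shows that a number of rounds of these inequalities bounded by the dimension suffices for all right-hand sides at once.

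Section 2 gives definitions and the known results we use. Section 3 shows that the closed forms are value functions. Section 4 proves two lemmas on monoids, and Section 5 proves the main theorems. Section 6 extends the feasibility theorem to real right-hand sides. Section 7 contains examples and the lower bounds.

We write $[s]=\{1,\dots,s\}$ and $e_i$ for the unit vectors, and we assume $m\ge1$. A *monoid* is a set of vectors that contains $0$ and is closed under addition. The group and the convex cone generated by a set $Q$ are denoted by $\langle Q\rangle$ and $\operatorname{cone}Q$.

## 2. Clipped Gomory functions; general background

**Definition 2.1.** A *formula* is built from linear functions $\lambda v$, with $\lambda\in\mathbb Q^m$, by finitely many applications of the operations

$$
f+g,\qquad \alpha f\ \ (\alpha>0\text{ rational}),\qquad \max\{f,g\},\qquad \lceil f\rceil,\qquad \tau(f).
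$$

Its *depth* is the largest number of nested occurrences of $\tau$. A function on $\mathbb R^m$ given by a formula is a *clipped Gomory function*. We let $\mathcal T^r$ be the class of those given by a formula of depth at most $r$. A formula is *max-free* if it does not use the third operation; here $\tau$ counts as a primitive.

Thus $\mathcal T^0$ is the class of Gomory functions.

**Definition 2.2.** A subset of $\mathbb Z^n$ is *definable* if it is described by a first-order formula over $(\mathbb Z,+,\le)$. A function $g:\mathbb Z^m\to\mathbb Q\cup\{+\infty\}$ is *definable* if, for some integer $N\ge1$, the finite values of $Ng$ are integers and $\{(v,z)\in\mathbb Z^{m+1}: z\ge Ng(v)\}$ is definable.

**Proposition 2.3.** *Let $f\in\mathcal T^r$.*

(i) *The function $f$ is subadditive and lower semicontinuous, and $f(0)=0$.*

(ii) *Its restriction to $\mathbb Z^m$ is definable.*

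(iii) *It is the maximum of finitely many max-free formulas of depth at most $r$.*

**Proof.** With $a^+=\max\{0,a\}$ we have $\tau(a+b)\le\min\{1,a^++b^+\}\le\tau(a)+\tau(b)$. So $\tau$, like the ceiling, is subadditive, nondecreasing, lower semicontinuous and zero at $0$. Part (i) follows by induction on the formula.

By the same induction, the values of all subformulas on $\mathbb Z^m$ have a common denominator $N$. After scaling by $N$, each operation is expressible over $(\mathbb Z,+,\le)$. This gives (ii).

For (iii), a sum of maxima is a maximum of sums, and a nondecreasing function of one variable commutes with a maximum. Moving the maxima outward in this way does not increase the depth. ∎

We use three known results. Call a formula of depth $0$ *monotone* if all its linear functions have nonnegative coefficients.

**Theorem 2.4** (Blair and Jeroslow, 1982, Theorems 5.16 and 5.17). *Let $B$ and $c$ be integer, and suppose that $\min\{cx: Bx\ge w,\ x\ge0\text{ integer}\}$ has value $0$ at $w=0$. There are monotone formulas $f$ and $g$ such that the program is feasible exactly when $f(w)\le0$, and then has value $g(w)$.*

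This holds for all real $w$, since $w$ may be replaced by its componentwise ceiling.

**Theorem 2.5** (Blair and Jeroslow, 1982, Corollary 4.7). *Consider an ordinary integer program with fixed rational matrix and costs, whose linear relaxation is never unbounded. Its value exceeds that of the relaxation by at most a constant, over all feasible right-hand sides.*

**Theorem 2.6** (Ginsburg and Spanier, 1966). *A subset of $\mathbb Z^n$ is definable if and only if it is a finite union of sets $\{u+Bx: x\ge0\text{ integer}\}$, with $u$ and $B$ integer.*

The original statement is for nonnegative vectors, and the version above follows by treating each orthant separately.

Let $G^\circ$ be the value function of the ordinary integer program obtained by deleting the implications from (1.1). The *linear relaxation* of (1.1) is the linear relaxation of that program. Its dual constraints are

$$
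\lambda u_i\le d_i,\qquad \lambda A_i\le c^i\qquad (i\in[s]). \tag{2.1}
$$

These have a solution. Otherwise Farkas' lemma gives a nonnegative integer vector $(x,y)$ with right-hand side $0$ and negative cost. Adding its multiples to the solution $x=0$, $y=(1,\dots,1)$ would contradict (1.2).

Let $\Lambda$ contain one rational point from each minimal face of (2.1), and put

$$
R(v)=\max_{\lambda\in\Lambda}\lambda v. \tag{2.2}
$$

Then $R\le G^\circ\le G$, and $R$ is the value of the linear relaxation wherever the relaxation is feasible. We say that (1.1) has *bounded gap* if $G-R$ is bounded on the set of feasible right-hand sides of (1.1).

## 3. Clipped Gomory functions are value functions

Ordinary value functions correspond to finitely generated monoids. Those of (1.1) correspond to definable monoids.

**Proposition 3.1.** *A function $G:\mathbb Z^m\to\mathbb Z\cup\{+\infty\}$ is the value function of a program (1.1) satisfying (1.2) if and only if it is subadditive and definable and $G(0)=0$.*

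**Proof.** A value function is definable by its definition. It is subadditive because the sum of two solutions again satisfies the implications. Finally, $-\infty<G(0)\le0$ and $G(0)\le2G(0)$ give $G(0)=0$.

Conversely, let $G$ have the three properties. Then $E=\{(v,z)\in\mathbb Z^{m+1}:z\ge G(v)\}$ is a definable monoid. By Theorem 2.6,

$$
E=\bigcup_{i=1}^s\{(u_i+A_ix,\ d_i+c^ix): x\ge0\text{ integer}\}.
$$

Form (1.1) with these data. Each point of $E$ consists of the right-hand side and the cost of a solution in which $y$ is a unit vector.

Now take any solution. Each index $i$ with $y_i\ge1$ contributes the point $(u_i+A_ix^i,d_i+c^ix^i)$ and $y_i-1$ copies of $(u_i,d_i)$. The other indices contribute nothing. As $E$ is a monoid, the right-hand side and the cost of the solution form a point of $E$. Hence the value function is $G$. ∎

**Theorem 3.2.** *Let $g$ be a clipped Gomory function. For some integer $N\ge1$, the restriction of $Ng$ to $\mathbb Z^m$ is the value function of an everywhere feasible program (1.1). Also, $\{v\in\mathbb Z^m:g(v)\le0\}$ is the set of feasible right-hand sides of a program (1.1).*

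**Proof.** By Proposition 2.3, we may apply Proposition 3.1 to $Ng$. We may also apply it to the function that is $0$ where $g\le0$ and $+\infty$ elsewhere. ∎

## 4. Some results on chains of monoids

The first lemma concerns a sequence that stays near a face of a cone while moving away from the boundary of that face. Its second part is a form of the classical fact that lattice points deep inside the cone of a finitely generated monoid belong to the monoid. Compare Theorem 4.2 of Blair and Jeroslow (1982).

**Lemma 4.1.** *Let $Q$ be the monoid generated by a finite set $\Gamma\subseteq\mathbb Q^n$. Write $C=\operatorname{cone}Q=\{v:\eta v\ge0\text{ for }\eta\in E\}$, with $E$ finite, and let $W\subseteq C$ be bounded. Let $b_j$ be a sequence in $C$, and let $B\subseteq E$ be such that $\eta b_j$ is bounded for $\eta\in B$ and tends to $+\infty$ for $\eta\in E\setminus B$. Put*

$$
V=\{v:\eta v=0\text{ for }\eta\in B\},\qquad L=\langle\Gamma\cap V\rangle .
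$$

(i) *The group $L$ spans $V$.*

(ii) *If $b_j\in W+Q+L$ for all large $j$, then $b_j\in W+Q$ for all large $j$.*

**Proof.** Let $\eta^*$ be the sum of the members of $B$. It is nonnegative on $C$, zero on $V$ and positive on $\Gamma\setminus V$. Hence the cone

$$
F=C\cap V=\{v\in V:\eta v\ge0\text{ for }\eta\in E\setminus B\}
$$

is generated by $\Gamma\cap V$. The distance from $b_j$ to $V$ is bounded. So for large $j$ the orthogonal projection of $b_j$ on $V$ satisfies all inequalities of $E\setminus B$ strictly. Thus $F$ has nonempty interior in $V$, which proves (i).

For (ii), write $b_j=w_j+a_j+p_j$, where $w_j\in W$, $p_j\in L$, and $a_j$ is a nonnegative integer combination of $\Gamma\setminus V$. Since $\eta^*a_j\le\eta^*b_j$, the vectors $a_j$ are bounded. Therefore $\eta p_j\to+\infty$ for every $\eta\in E\setminus B$.

Only finitely many points of the lattice $L$ have the form $\sum_{\gamma\in\Gamma\cap V}\alpha_\gamma\gamma$ with $0\le\alpha_\gamma<1$. Express each of them as an integer combination of $\Gamma\cap V$. Let the integer $N$ bound the absolute values of all coefficients used, and put $p^*=N\sum_{\gamma\in\Gamma\cap V}\gamma$. Adding $p^*$ to any of these finitely many points gives a point of $Q$.

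For large $j$ we have $p_j-p^*\in F\cap L$. Write this vector as a nonnegative combination of $\Gamma\cap V$, and split the coefficients into integer and fractional parts. The integer parts give a point of $Q$, and the fractional parts give one of the finitely many points above. Hence $p_j\in Q$, and $b_j\in W+Q$. ∎

In the next lemma, $X_k$ will be the set of right-hand sides attainable with a given set of open setups. The extra term in (4.1) represents the use of columns, in multiples of $D$, without their setups.

**Lemma 4.2.** *Let $S$ be a subspace of $\mathbb R^n$, and let $r\ge\min\{\dim S,n-1\}$ be an integer. Let $Q_0\supseteq Q_1\supseteq\dots\supseteq Q_{r+1}$ be finitely generated monoids in $\mathbb Q^n$. Let $X_k=W_k+Q_k$, where $W_k\subseteq\operatorname{cone}Q_k$ is bounded, and assume $X_1\subseteq X_0+\langle Q_0\rangle$. Then there is an integer $D\ge1$ such that*

$$
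\bigcap_{k=1}^{r+1}\bigl(X_k+D\,(Q_{k-1}\cap S)\bigr)\ \subseteq\ \bigcup_{k=0}^{r+1}X_k. \tag{4.1}
$$

*The inclusion remains true for every positive integer multiple of $D$.*

**Proof.** Replacing $D$ by a multiple can only shrink the left side, which gives the last statement.

Suppose that (4.1) fails for every $D$. For each $j$, choose a point $b_j$ lying in none of the sets $X_k$ and satisfying

$$
b_j=a_{jk}+j!\,q_{jk},\qquad a_{jk}\in X_k,\quad q_{jk}\in Q_{k-1}\cap S\qquad(1\le k\le r+1). \tag{4.2}
$$

Put $C_k=\operatorname{cone}Q_k$. Since $X_k\subseteq C_k\subseteq C_{k-1}$, the point $b_j$ lies in $C_0,\dots,C_r$. Choose finite sets $E_0\subseteq\dots\subseteq E_r$ of rational row vectors with $C_k=\{v:\eta v\ge0\text{ for }\eta\in E_k\}$. Scale these vectors to take integer values on $Q_0$.

Pass to a subsequence along which each $\eta b_j$, for $\eta\in E_r$, is bounded or tends to $+\infty$. Let $B_k$ consist of those $\eta\in E_k$ for which it is bounded. Define $V_k$ and $L_k$ from $B_k$ and generators of $Q_k$ as in Lemma 4.1. Then $V_0\supseteq\dots\supseteq V_r$.

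For $\eta\in B_{k-1}$, equation (4.2) gives $0\le j!\,\eta q_{jk}\le\eta b_j$. The right side is bounded and $\eta q_{jk}$ is an integer. Hence, for large $j$,

$$
q_{jk}\in V_{k-1}\cap S\qquad(1\le k\le r+1). \tag{4.3}
$$

*Case 1: $V_0=\mathbb R^n$.* Then $L_0=\langle Q_0\rangle$, and $b_j\in X_1+Q_0\subseteq X_0+L_0$. Lemma 4.1(ii) gives $b_j\in X_0$ for large $j$.

*Case 2: $V_r\cap S=\{0\}$.* By (4.3), $q_{j,r+1}=0$ for large $j$. So $b_j\in X_{r+1}$.

*Case 3: neither holds.* The $r+1$ nested spaces $V_k\cap S$ all have dimension between $1$ and $\min\{\dim S,n-1\}\le r$. So $V_{k-1}\cap S=V_k\cap S$ for some $k$ with $1\le k\le r$. By (4.3), $q_{jk}$ lies in the lattice $\langle Q_0\rangle\cap V_k$ for large $j$. By Lemma 4.1(i), $L_k$ has finite index in this lattice. Thus $j!\,q_{jk}\in L_k$, and so $b_j\in X_k+L_k$, for large $j$. Lemma 4.1(ii) gives $b_j\in X_k$ for large $j$.

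Each case contradicts the choice of $b_j$. ∎

## 5. Value functions with bounded gap are clipped Gomory functions

Fix a program (1.1) satisfying (1.2), and recall that $\rho$ is the rank of $A$. Our two main theorems are the following.

**Theorem 5.1.** *There is a function $f\in\mathcal T^{\min\{\rho,m-1\}}$ such that $v\in\mathbb Z^m$ is feasible if and only if $f(v)\le0$.*

**Theorem 5.2.** *The following are equivalent.*

(a) *Some $g\in\mathcal T^\rho$ satisfies $g(v)=G(v)$ for all feasible $v$.*

(b) *Some subadditive $g:\mathbb Z^m\to\mathbb R$ satisfies $g(v)=G(v)$ for all feasible $v$.*

(c) *The program has bounded gap.*

One construction serves for both. It uses only that $\Lambda$ in (2.2) is a nonempty finite set of rational solutions of (2.1).

Let $K$ and $D$ be positive integers. For $I\subseteq[s]$, let $G_I$ be the value function of (1.1) when only the indices in $I$ are kept. Given real numbers $t=(t_J)_{J\subseteq I}$, let $P_I(v,t)$ be the following ordinary integer program in nonnegative integer variables $y_i,p^i,q^i$, for $i\in I$. It minimizes

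$$
z=\sum_{i\in I}\bigl(d_iy_i+c^i(p^i+Dq^i)\bigr)
$$

subject to

$$
\sum_{i\in I}\bigl(u_iy_i+A_i(p^i+Dq^i)\bigr)=v, \tag{5.1a}
$$

$$
\text{each component of }p^i\text{ is at most }Dy_i\qquad(i\in I), \tag{5.1b}
$$

$$
z+K\sum_{i\in I\setminus J}y_i\ge t_J\qquad(J\subseteq I). \tag{5.1c}
$$

Thus $x^i$ is written as $p^i+Dq^i$, and the setup condition is imposed only on $p^i$. By (2.1), every nonnegative solution of (5.1a) has $z\ge R(v)$.

Write (5.1a) as two inequalities and apply Theorem 2.4. We obtain formulas $f_I(v,t)$ for feasibility and $g_I(v,t)$ for the value, in which $t$ occurs only with nonnegative coefficients. (For $I=\emptyset$ there are no variables. We take $g_I=0$ and let $f_I$ be the largest right-hand side.) Put

$$
H_I(v,t)=\max\{g_I(v,t),\ R(v)+K\lceil f_I(v,t)\rceil\}.
$$

This function has two properties:

$$
\text{if }P_I(v,t)\text{ has a solution of cost }z,\text{ then }H_I(v,t)\le z; \tag{5.2}
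$$

$$
\text{if }H_I(v,t)<R(v)+K,\text{ then }P_I(v,t)\text{ has a solution of cost at most }H_I(v,t). \tag{5.3}
$$

Indeed, in (5.2) we have $g_I\le z$, $\lceil f_I\rceil\le0$ and $R(v)\le z$. In (5.3) we have $\lceil f_I\rceil<1$, so the program is feasible and has value $g_I\le H_I$.

For a function $h$ of $v$, define

$$
(Th)(v)=\max_{\lambda\in\Lambda}\Bigl\{\lambda v+K\,\tau\Bigl(\frac{h(v)-\lambda v}{K}\Bigr)\Bigr\}.
$$

If $h\in\mathcal T^r$, then $Th\in\mathcal T^{r+1}$. The term in braces equals $\min\{\lambda v+K,\max\{\lambda v,h(v)\}\}$, which is nondecreasing in $\lambda v$. Therefore

$$
Th=\min\{R+K,\ \max\{R,h\}\}. \tag{5.4}
$$

Now define, for all $I\subseteq[s]$,

$$
h_I^0(v)=H_I\bigl(v,(R(v))_{J\subseteq I}\bigr),\qquad
h_I^{r+1}(v)=H_I\bigl(v,(Th_J^r(v))_{J\subseteq I}\bigr). \tag{5.5}
$$

Because $t$ enters $H_I$ with nonnegative coefficients, $h_I^r\in\mathcal T^r$.

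**Lemma 5.3.** *For all $I$ and $r$, we have $h_I^r\le G_I$ on $\mathbb Z^m$.*

**Proof.** We use induction on $r$. Let $(x,y)$ be a solution of (1.1) that uses only indices in $I$, with right-hand side $v$ and cost $z$. Division with remainder gives $x^i=p^i+Dq^i$, and (5.1a) and (5.1b) hold. By (5.2) it suffices to check (5.1c) for the values $t_J$ used in (5.5).

For $r=0$ this follows from $z\ge R(v)$. Let $r\ge1$ and $J\subseteq I$. If $y_i\ge1$ for some $i\in I\setminus J$, the left side of (5.1c) is at least $R(v)+K\ge Th_J^{r-1}(v)$. Otherwise the implications in (1.1) show that the solution uses only indices in $J$. Then $z\ge G_J(v)\ge h_J^{r-1}(v)$ and $z\ge R(v)$. By (5.4), $z\ge Th_J^{r-1}(v)$. ∎

**Lemma 5.4.** *Suppose that $\gamma=h_{[s]}^r(v)<R(v)+K$. Then there are sets $[s]=I_0\supseteq I_1\supseteq\dots\supseteq I_{r+1}$ with the following property. For each $k=1,\dots,r+1$, the constraints (5.1a) and (5.1b) with $I=I_{k-1}$ have a nonnegative integer solution of cost at most $\gamma$ with $\{i:y_i\ge1\}=I_k$.*

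**Proof.** Suppose that $I_{k-1}$ has been found and that $h_{I_{k-1}}^{r+1-k}(v)\le\gamma$. This holds for $k=1$. By (5.3), the corresponding program has a solution of cost $z\le\gamma$. Let $I_k$ be the support of its vector $y$.

If $k\le r$, then (5.1c) for $J=I_k$ reads $z\ge Th_{I_k}^{r-k}(v)$. Since $z<R(v)+K$, equation (5.4) gives $h_{I_k}^{r-k}(v)\le z\le\gamma$. So the construction continues. ∎

**Proof of Theorem 5.1.** Replace all costs by zero, and take $\Lambda=\{0\}$, $K=1$ and $r=\min\{\rho,m-1\}$. Let $Q_I$ be the monoid generated by the vectors $u_i$ and the columns of $A_i$, for $i\in I$. Put $X_I=\sum_{i\in I}u_i+Q_I$. Every point of $X_I$ is feasible, and for $J\subseteq I$ we have $X_J\subseteq\langle Q_I\rangle=X_I+\langle Q_I\rangle$.

Let $S$ be the column space of $A$. There are finitely many chains $I_0\supseteq\dots\supseteq I_{r+1}$ of subsets of $[s]$. By Lemma 4.2, one integer $D$ makes (4.1) true for all of them. With this $D$, put $f=h_{[s]}^r$.

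If $v$ is feasible, then $f(v)\le0$ by Lemma 5.3. Conversely, let $f(v)\le0$ and take the chain of Lemma 5.4. In the $k$th solution, (5.1b) forces $p^i=0$ for $i\notin I_k$. Hence

$$
v\in X_{I_k}+D\,(Q_{I_{k-1}}\cap S)\qquad(1\le k\le r+1).
$$

By (4.1), $v$ lies in some $X_{I_k}$ and is feasible. ∎

The next result needs no assumption on the gap.

**Proposition 5.5.** *For every integer $K\ge1$ there is $h\in\mathcal T^\rho$ with*

$$
\min\{G,\ R+K\}\le h\le G\qquad\text{on }\mathbb Z^m.
$$

**Proof.** We append the costs as a last row, writing $\hat u_i=\binom{u_i}{d_i}$ and $\hat A_i=\binom{A_i}{c^i}$. Let $Q_I\subseteq\mathbb Z^{m+1}$ be generated by $e_{m+1}$, together with the vectors $\hat u_i$ and the columns of $\hat A_i$ for $i\in I$. Put $X_I=\sum_{i\in I}\hat u_i+Q_I$. If $(v,z)\in X_I$, then $G(v)\le z$. As before, $X_J\subseteq X_I+\langle Q_I\rangle$ for $J\subseteq I$.

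For $\lambda\in\Lambda$, let $S_\lambda$ consist of the vectors $(a,\lambda a)$ with $a$ in the column space of $A$. This subspace has dimension $\rho$. By Lemma 4.2, we can choose $D$ so that (4.1) holds with $r=\rho$ for every chain of subsets of $[s]$ and every $S_\lambda$. Passing to a multiple, we also arrange that every positive entry of every vector $D(c^i-\lambda A_i)$ is at least $K$.

Put $h=h_{[s]}^\rho$. Then $h\le G$ by Lemma 5.3. It remains to prove $G(v)\le h(v)$ when $\gamma=h(v)<R(v)+K$.

Choose $\lambda\in\Lambda$ with $\lambda v=R(v)$, and take the chain of Lemma 5.4. The $k$th solution has an integer cost $z\le\gamma$, and

$$
K>z-\lambda v=\sum_{i\in I_{k-1}}\Bigl((d_i-\lambda u_i)y_i+(c^i-\lambda A_i)(p^i+Dq^i)\Bigr).
$$

All terms are nonnegative by (2.1). The choice of $D$ therefore forces $(c^i-\lambda A_i)q^i=0$ for each $i$. Thus $\sum_i\hat A_iq^i\in Q_{I_{k-1}}\cap S_\lambda$. Using (5.1b) and adding $(\lfloor\gamma\rfloor-z)e_{m+1}$, we obtain

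$$
(v,\lfloor\gamma\rfloor)\in X_{I_k}+D\,(Q_{I_{k-1}}\cap S_\lambda)\qquad(1\le k\le\rho+1).
$$

By (4.1), this point lies in some $X_{I_k}$. Hence $G(v)\le\gamma$. ∎

**Proof of Theorem 5.2.** If (c) holds, choose $K$ with $G\le R+K$ on the feasible set. Proposition 5.5 then gives (a). Proposition 2.3 shows that (a) implies (b).

Assume (b), and put $u=\sum_iu_i$ and $d=\sum_id_i$. Let $v$ be feasible. By Theorem 2.5, $G^\circ(v)\le R(v)+K^\circ$ for a constant $K^\circ$. Take a solution attaining $G^\circ(v)$ and raise every $y_i$ by one. All implications now hold, so $v+u$ is feasible and $G(v+u)\le G^\circ(v)+d$. Therefore

$$
G(v)=g(v)\le g(v+u)+g(-u)\le R(v)+K^\circ+d+g(-u).
$$

This proves (c). ∎

We can now characterize the closed forms without reference to any program.

**Corollary 5.6.** *For $g:\mathbb Z^m\to\mathbb Q$ the following are equivalent.*

(a) *The function $g$ is the restriction of a clipped Gomory function.*

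(b) *It is subadditive and definable, and $g(0)=0$.*

(c) *A positive integer multiple of it is the value function of an everywhere feasible program (1.1).*

(d) *It is the restriction of a function in $\mathcal T^m$.*

*Moreover, a subset of $\mathbb Z^m$ is a definable monoid if and only if it equals $\{v\in\mathbb Z^m:f(v)\le0\}$ for some $f\in\mathcal T^{m-1}$.*

**Proof.** Propositions 2.3 and 3.1 give (a)⇒(b)⇒(c). An everywhere finite value function satisfies Theorem 5.2(b), so (c)⇒(d). The implication (d)⇒(a) is trivial.

Given a definable monoid, apply Proposition 3.1 to the function that is $0$ on it and $+\infty$ elsewhere, and then use Theorem 5.1. The converse follows from Proposition 2.3. ∎

For instance, take any expression formed from rational affine functions by sums, rational multiples of either sign, maxima, minima and rounding. If it is subadditive on $\mathbb Z^m$ and vanishes at $0$, it can be rewritten there using only the five operations of Definition 2.1, each of which preserves subadditivity.

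**Corollary 5.7.** *Let $\varphi_j(0)=0$ and $\varphi_j(x)=\min_l(d_{jl}+c_{jl}x)$ for $x\ge1$, where $l$ ranges over a finite set, the coefficients are integers and $d_{jl}\ge0$. Let $B$ be an integer matrix, and suppose that*

$$
\min\Bigl\{\sum_j\varphi_j(x_j): Bx=v,\ x\ge0\text{ integer}\Bigr\}
$$

*is never $-\infty$. Then on its domain this value agrees with a clipped Gomory function of depth at most $\operatorname{rank}B$.*

**Proof.** Introduce one setup for each pair $(j,l)$, with column $u=0$ and cost $d_{jl}$. Its block is one variable, with the $j$th column of $B$ and cost $c_{jl}$. Splitting $x_j$ among several pieces is never cheaper than placing all of it on the used piece of least slope. So this program has the required value function.

Opening every setup leaves the right-hand side unchanged, and hence $G\le G^\circ+\sum d_{jl}$. The gap is bounded by Theorem 2.5, and Theorem 5.2 applies. ∎

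For a single right-hand side, the gap condition is not needed.

**Corollary 5.8.** *For every program (1.1) satisfying (1.2) and every feasible $v$, the value $G(v)$ is the maximum of $f(v)$ over the max-free formulas $f$ of depth at most $\rho$ that satisfy*

$$
f(u_i+A_ix)\le d_i+c^ix\qquad\text{for all }i\text{ and all integer }x\ge0. \tag{5.6}
$$

**Proof.** Decompose a solution as in the proof of Proposition 3.1. Subadditivity and (5.6) then give $f(v)\le G(v)$.

For attainment, apply Proposition 5.5 with $K\ge G(v)-R(v)$, so that $h(v)=G(v)$. Write $h$ as in Proposition 2.3(iii), and let $f$ be a term attaining the maximum at $v$. Then $f\le h\le G$, which implies (5.6). ∎

## 6. Real right-hand sides

Call a subset of $\mathbb R^m$ *mixed definable* if it is described by a first-order formula over $(\mathbb R,\mathbb Z,+,\le)$ with rational constants. Bouchy, Finkel and Leroux (2008, Theorem 7) showed that such a set is a finite union of sets $Z+Y$. Here $Z\subseteq\mathbb Z^m$ is definable, and $Y\subseteq[0,1)^m$ is given by finitely many strict or weak rational linear inequalities.

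**Theorem 6.1.** *A set $M\subseteq\mathbb R^m$ is a closed, mixed definable monoid if and only if $M=\{v\in\mathbb R^m:f(v)\le0\}$ for a clipped Gomory function $f$. One can always take $f\in\mathcal T^{m-1}$.*

**Proof.** The five operations are mixed definable, so the "if" part follows from Proposition 2.3(i).

For the converse, the decomposition just quoted and Theorem 2.6 give

$$
M=\bigcup_{i=1}^s\{w+A_ix: w\in U_i,\ x\ge0\text{ integer}\},
$$

with integer matrices $A_i$ and nonempty bounded sets $U_i$ given by strict or weak rational inequalities. Since $M$ is closed, we may replace each $U_i$ by its closure, a rational polytope.

For $I\subseteq[s]$, let $Q_I$ be generated by the vertices of $U_i$ and the columns of $A_i$, for $i\in I$. Put

$$
X_I=\Bigl\{\sum_{i\in I}(w_i+A_ix^i): w_i\in y_iU_i,\ y_i\ge1,\ x^i\ge0,\ y_i\text{ and }x^i\text{ integer}\Bigr\}.
$$

As $M$ is a monoid, it is the union of the sets $X_I$.

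These sets satisfy the hypotheses of Lemma 4.2. Let $U_i$ have $n_i$ vertices. A point of $yU_i$ is a nonnegative combination of these vertices with total weight $y$. If $y>n_i$, some weight exceeds one, and subtracting that vertex gives a point of $(y-1)U_i$. Adding any vertex gives a point of $(y+1)U_i$. Hence

$$
X_I=W_I+Q_I,\qquad W_I=\sum_{i\in I}\ \bigcup_{y=1}^{n_i}yU_i,
$$

and $W_I$ is a bounded subset of $\operatorname{cone}Q_I$. For $J\subseteq I$, adding one vertex of each $U_i$ with $i\in I\setminus J$ carries $X_J$ into $X_I$. So $X_J\subseteq X_I+\langle Q_I\rangle$. Choose $D$ so that (4.1) holds for all chains, with $S=\mathbb R^m$ and $r=m-1$.

Now form $P_I(v,t)$ with zero costs, $R=0$ and $K=1$, replacing $u_iy_i$ in (5.1a) by a real vector $w_i\in y_iU_i$. This last condition is a system of rational linear inequalities in $(w_i,y_i)$, and it forces $w_i=0$ when $y_i=0$. Eliminate the $w_i$ by the Fourier–Motzkin method and clear denominators. The result is an ordinary integer program whose right-hand sides are linear in $(v,t)$. The rows (5.1c) are unchanged, so $t$ still has nonnegative coefficients.

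Theorem 2.4 gives a feasibility formula $f_I$, and $H_I=\max\{0,\lceil f_I\rceil\}$ satisfies (5.2) and (5.3) for all real $v$ and $t$. Define $h_I^r$ by (5.5). Let $G_I$ be $0$ on $\bigcup_{J\subseteq I}X_J$ and $+\infty$ elsewhere. The proofs of Lemmas 5.3 and 5.4 now apply to real $v$, with the vectors $w_i$ carried along unchanged.

Put $f=h_{[s]}^{m-1}$. Lemma 5.3 gives $f\le0$ on $M$. If $f(v)\le0$, Lemma 5.4 gives a chain with $v\in X_{I_k}+DQ_{I_{k-1}}$ for $k=1,\dots,m$. By (4.1), $v\in M$. ∎

## 7. Examples and lower bounds on depth

The first example shows that Gomory functions can leave a duality gap at a single right-hand side.

**Example 7.1.** Minimize $y_1$ subject to $x-y_2=v$ and $y_1=0\Rightarrow x=0$, in nonnegative integers. Then $G=\tau$ on $\mathbb Z$.

Let $f$ be a Gomory function with $f\le G$ on $\mathbb Z$. Choose an integer $N\ge1$ such that every ceiling in $f$ has an integer argument at all multiples of $N$. Then $kf(N)=f(kN)\le1$ for all $k\ge1$, so $f(N)\le0$. Also $f(-1)\le0$. Since $N$ and $-1$ generate $\mathbb Z$ as a monoid, $f\le0$ on $\mathbb Z$.

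The second example shows that the conditions of Theorem 5.2 can fail.

**Example 7.2.** Minimize $y_3+y_4$ in nonnegative integers, subject to

$$
x_1+y_3=v_1,\qquad x_2+y_4=v_2,\qquad y_1+y_2=v_3,
$$

and $y_i=0\Rightarrow x_i=0$ for $i=1,2$. For $k\ge0$ we have $G(k,k,1)=k$ and $R(k,k,1)=0$. So no finite subadditive function on $\mathbb Z^3$ agrees with $G$ on its domain.

Such programs still have an implicit closed form. The last part of Corollary 5.6, applied to the epigraph, gives $f\in\mathcal T^m$ with $G(v)=\min\{z\in\mathbb Z:f(v,z)\le0\}$.

We turn to the lower bounds. The following lemma removes one level of clipping.

**Lemma 7.3.** *Let $f$ be a max-free formula of depth at most $r$. There are $\lambda\in\mathbb Q^m$, an integer $N\ge1$ and a finite list of functions $f_l\in\mathcal T^{r-1}$, empty if $r=0$, such that $f(v)\ge\lambda v$ for all $v$ and*

$$
f(v)>\lambda v\iff f_l(v)>0\text{ for some }l\qquad(v\in N\mathbb Z^m).
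$$

**Proof.** We use induction on the formula. For a linear function take the empty list. For a positive multiple, scale $\lambda$. For a sum, add the two vectors $\lambda$, join the lists and take a common multiple of the two integers $N$. For a ceiling, replace $N$ by a multiple for which $\lambda v$ is an integer on $N\mathbb Z^m$; there $\lceil g(v)\rceil>\lambda v$ is equivalent to $g(v)>\lambda v$. For $f=\tau(g)$, take $\lambda=0$ and the list consisting of $g$. ∎

Let $M_m$ be the monoid consisting of $0$ and the vectors in $\mathbb Z^m$ whose first nonzero coordinate is positive. It is the feasible set of the program (1.1) with $s=m$ and zero costs in which $u_i=e_i$ and $A_i$ has the columns $\pm e_{i+1},\dots,\pm e_m$. This program has $\rho=m-1$.

Add one more setup with $u=0$ and $d=1$, whose block has the columns $\pm e_1,\dots,\pm e_m$ at zero cost. The new program has $\rho=m$. Its value function $\chi_m$ is $0$ on $M_m$ and $1$ on the rest of $\mathbb Z^m$.

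**Theorem 7.4.** *If $f\in\mathcal T^r$ and $M_m=\{v\in\mathbb Z^m:f(v)\le0\}$, then $r\ge m-1$. If $g\in\mathcal T^r$ agrees with $\chi_m$ on $\mathbb Z^m$, then $r\ge m$.*

**Proof.** Say that $f$ *separates in dimension $m$* if $f\le0$ on $NM_m$ for some integer $N\ge1$, and $f(-j!\,e_m)>0$ for infinitely many $j$. We prove by induction on $m$ that if $f\in\mathcal T^r$ separates in dimension $m$, then $r\ge m-1$. The case $m=1$ is trivial.

Let $m\ge2$. In the representation of Proposition 2.3(iii), one of the terms separates, so we may assume that $f$ is max-free. Apply Lemma 7.3, and let $N$ serve both for that lemma and for the definition of separation.

For each integer vector $w$ with $w_1=0$ we have $e_1+w\in M_m$. Hence

$$
N\lambda(e_1+w)\le f\bigl(N(e_1+w)\bigr)\le0 .
$$

As $w$ is arbitrary, $\lambda$ vanishes on the hyperplane $v_1=0$. So at the points of $N\mathbb Z^m$ in this hyperplane, $f$ is positive exactly when some $f_l$ is positive.

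It follows that every $f_l$ is nonpositive on $\{0\}\times NM_{m-1}$, and that some $f_l$ is positive at $-j!\,e_m$ for infinitely many $j$. In particular the list is nonempty and $r\ge1$. The restriction of this $f_l$ to $v_1=0$ lies in $\mathcal T^{r-1}$ and separates in dimension $m-1$. By induction $r-1\ge m-2$, as required.

The first assertion of the theorem follows. For the second, the function $(v_0,v)\mapsto g(v)-v_0$ lies in $\mathcal T^r$ and separates in dimension $m+1$. ∎

Appending zero rows to these programs shows that the depth bounds of Theorems 5.1 and 5.2 are attained for every $m$ and every $\rho\le m$.

Finally, the step function $\theta$, equal to $1$ on positive numbers and $0$ elsewhere, might seem the more natural operation for fixed charges. It is too weak.

**Proposition 7.5.** *The function $2\tau(v/2)$ on $\mathbb Z$ is not given by any formula that uses $\theta$ in place of $\tau$.*

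**Proof.** The function $\theta$ is nondecreasing and subadditive. So such a formula would be a maximum of max-free formulas, all of whose subformulas are subadditive. Write each max-free formula as $\lambda v+\beta(v)$, where $\lambda v$ is obtained by erasing the ceilings and deleting the $\theta$-terms. Then $\beta$ is bounded.

We claim that $\beta(j!+1)\le\beta(1)$ for large $j$. This holds for linear functions and is preserved by sums and positive multiples. It is preserved by ceilings once $\lambda j!$ is an integer. It holds for $\theta(g)$, because $g(1)\le0$ implies $g(j!+1)\le0$.

Some term $f$ of the maximum equals $2$ at $j!+1$ for infinitely many $j$. Its $\lambda$ must be zero. The claim then gives $2\le f(1)\le 2\tau(1/2)=1$, a contradiction. ∎

The bounds of this paper concern the nesting of clippings. We have not estimated the modulus $D$ of Lemma 4.2 or the total length of the formulas.

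## References

A. Basu, K. Martin, C.T. Ryan and G. Wang, "Mixed-integer linear representability, disjunctions, and Chvátal functions—modeling implications", *Mathematics of Operations Research* 44 (2019) 1264–1285.

A. Basu, C.T. Ryan and S. Sankaranarayanan, "Mixed-integer bilevel representability", *Mathematical Programming* 185 (2021) 163–197.

C.E. Blair, "A closed-form representation of mixed-integer program value functions", *Mathematical Programming* 71 (1995) 127–136.

C.E. Blair and R.G. Jeroslow, "The value function of an integer program", *Mathematical Programming* 23 (1982) 237–273.

C.E. Blair and R.G. Jeroslow, "Constructive characterizations of the value function of a mixed-integer program I", *Discrete Applied Mathematics* 9 (1984) 217–233.

F. Bouchy, A. Finkel and J. Leroux, "Decomposition of decidable first-order logics over integers and reals", *Proceedings of TIME* (2008); arXiv:0812.1967.

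G. Codato and M. Fischetti, "Combinatorial Benders' cuts for mixed-integer linear programming", *Operations Research* 54 (2006) 756–766.

W. Cook, A.M.H. Gerards, A. Schrijver and É. Tardos, "Sensitivity theorems in integer linear programming", *Mathematical Programming* 34 (1986) 251–264.

F. Eisenbrand and T. Rothvoss, "A parameterized linear formulation of the integer hull", arXiv:2501.02347 (2025).

A. Finkel and J. Leroux, "Extending the Ginsburg–Spanier theorem to functions and mixed arithmetic", arXiv:2607.05701 (2026).

S. Ginsburg and E.H. Spanier, "Semigroups, Presburger formulas, and languages", *Pacific Journal of Mathematics* 16 (1966) 285–296.

S. Gocht, J. Nordström and A. Yehudayoff, "On division versus saturation in pseudo-Boolean solving", *Proceedings of IJCAI* (2019) 1711–1718.

O.H. Ibarra and B.S. Leininger, "Characterizations of Presburger functions", *SIAM Journal on Computing* 10 (1981) 22–39.

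R.G. Jeroslow and J.K. Lowe, "Modelling with integer variables", *Mathematical Programming Study* 22 (1984) 167–184.

G. Laporte and F.V. Louveaux, "The integer L-shaped method for stochastic integer programs with complete recourse", *Operations Research Letters* 13 (1993) 133–142.

K. Ligthart, "Value functions of separable convex integer programs are periodically convex", arXiv:2606.30330 (2026).

R.R. Meyer, "Integer and mixed-integer programming models: General properties", *Journal of Optimization Theory and Applications* 16 (1975) 191–206.
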